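# Progressive Decoupling at the Optimal Generic Superlinear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

On convex linkage problems in finite dimensions, progressive decoupling is known to converge linearly for almost every shift-and-tilt perturbation. We show that its decoupled subproblems, solved inexactly, support superlinear convergence at a universal rate. For every closed proper convex objective, and almost every perturbation having a primal-dual solution, a randomized secant version of the algorithm almost surely reaches accuracy $\varepsilon$, from any starting point, within
$$(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$
decoupled steps as $\varepsilon\to0$. No smoothness, semismoothness or algebraic structure is assumed. The constant 2 is best possible. There is a random two-block problem on which no method that accesses the blocks through separate convex subproblems, a bounded number per round, does better, even with function values and second derivatives. For a large enough proximal parameter, the same generic rate of convergence to a stationary pair is obtained globally for weakly convex objectives with bounded domain, and locally under prox-regularity and prox-boundedness.

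**Keywords:** *linkage problems, progressive decoupling, problem decomposition, secant methods, generic superlinear convergence, quantitative differentiability, lower complexity bounds.*

## 1 Introduction

Decomposition replaces one hard problem by a sequence of easier ones. How short can that sequence typically be? We answer this, in the limit of high accuracy, for the linkage problem

$$\text{(P)}\qquad \text{minimize } \varphi(z) \text{ over } z\in S .$$

Here $S$ is a subspace of a Euclidean space $H$ of dimension $n$, and $\varphi$ is closed and proper. Until Section 4, $\varphi$ is also convex. Let $P$ and $P^\perp$ be the projections onto $S$ and $S^\perp$. A *solution pair* is a pair with

$$\bar z\in S,\qquad \bar w\in S^\perp,\qquad \bar w\in\partial\varphi(\bar z).\tag{1.1}$$

Rockafellar's progressive decoupling algorithm [16], which builds on Spingarn's partial inverse [22], searches for such a pair through minimizations in which $S$ is ignored.

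**Progressive Decoupling Algorithm PDA** (with fixed parameter $r>0$). *Pass from $(z,w)\in S\times S^\perp$ to $(z^+,w^+)$ by*
$$\hat x\approx\operatorname*{argmin}_x\Big\{\varphi(x)-\langle w,x\rangle+\tfrac r2\|x-z\|^2\Big\},\qquad z^+=P\hat x,\qquad w^+=w-rP^\perp\hat x .\tag{1.2}$$

We call the minimization in (1.2) a *decoupled step*. In [19], Rockafellar admits inexact steps and variable metrics, and ties linear convergence to metric subregularity. Drawing on [17, 18], he shows that linear convergence is generic in the family of problems $(\mathrm P_{\zeta,\omega})$ with objectives¹

$$\varphi_{\zeta,\omega}(z)=\varphi(z+\zeta)-\langle\omega,z\rangle,\qquad(\zeta,\omega)\in S^\perp\times S.\tag{1.3}$$

He leaves two prospects open. One is an adaptation of quasi-Newton type. The other is to pair a fast local method with a globally convergent decoupled scheme when $\varphi$ is nonconvex. More recent inexact variants likewise come with linear rates [4].

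Superlinear convergence of splitting methods has been obtained under extra regularity of the fixed-point residual. Newton-type methods use semismoothness [15], which is available for tame data [2]. Quasi-Newton methods use strict differentiability or refinements of it [24, 25]; see also [9]. These properties are not generic in the sense of (1.3). In the example of Section 3 they fail for every perturbation. It is therefore not clear that any superlinear rate holds for all convex $\varphi$.

There is such a rate, and it can be identified exactly. Section 2 introduces a secant decoupling algorithm, SDA. Let $(z^k,w^k)$ be its current estimate after $k$ decoupled steps, *all* steps being counted. For every convex $\varphi$, and almost every $(\zeta,\omega)$ for which a solution pair exists, we prove that

$$\liminf_{k\to\infty}\frac{-\log\|(z^k,w^k)-(\bar z,\bar w)\|}{k\log k}\ \ge\ \begin{cases}\ \dfrac12&\text{almost surely, with random sampling,}\\[3mm] \dfrac1{n+2}&\text{with arbitrary sampling.}\end{cases}\tag{1.4}$$

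In the first case the error is at most $(k!)^{-1/2+o(1)}$, which gives the step count in the abstract. The second case includes a deterministic algorithm. Section 3 proves that the exponent $1/2$ cannot be raised by any choice of separable proximal terms, by memory, or by exact second derivatives. Section 4 treats nonconvex objectives.

The reason for the rate is as follows. Generically the residual is differentiable at the solution, but differentiability carries no rate. A secant method, however, does not need to know the derivative. It needs only that a linear model fitted at one scale remain accurate over the next few scales. At almost every point, the changes in such models from one dyadic scale to the next are square summable. At scale $2^{-j}$ they are therefore usually no larger than about $j^{-1/2}$, and this becomes the contraction factor of a step.

Several ingredients are classical. The square summability belongs to the differentiability theory of Stein and Zygmund [23] and Dorronsoro [5]; we include a short proof of the form needed. Reusing a Jacobian or difference matrix over several steps goes back to Shamanskii [21] and Brent [3]. Bounds of the shape $(C/k)^{k/2}$ are known for quasi-Newton methods on smooth strongly convex functions with Lipschitz Hessian [20], where Newton's method is much faster. Our lower bound uses random distribution functions of the kind constructed by Kraft [10]. Its closest relatives are the average-case studies of scalar root finding in [8, 14].

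¹ The two subspaces are printed in the opposite order in [19, (3.3)]. Shifts along $S$ and tilts along $S^\perp$ only translate the solution pairs, so (1.3) is the relevant family.

## 2 Formulation details and the rate in convex optimization

Fix $r>0$ and encode $(z,w)\in S\times S^\perp$ by $s=z+w/r$. Let $x(s)$ be the exact minimizer in (1.2), and put $g(s)=r(s-x(s))\in\partial\varphi(x(s))$. The *residual* is

$$F(s)=Ps-Px(s)+P^\perp x(s)=r^{-1}Pg(s)+P^\perp x(s).\tag{2.1}$$

Its roots encode the solution pairs, and exact PDA is the iteration $s^+=s-F(s)$. Since $s-F(s)=Px(s)+r^{-1}P^\perp g(s)$, the monotonicity of $\partial\varphi$ gives

$$\|F(s)-F(s')\|^2\le\langle F(s)-F(s'),\,s-s'\rangle.\tag{2.2}$$

In particular $F$ is Lipschitz. For $\varphi_{\zeta,\omega}$, the minimizer in (1.2) is $x(s+v)-\zeta$ with $v=\zeta+\omega/r$. The perturbed residual is therefore

$$F_v(s)=F(s+v)-v.\tag{2.3}$$

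The algorithm works in cycles $i=1,2,\dots$. In cycle $i$, a decoupled step may stop at any $\hat x$ where the objective in (1.2) has a subgradient of norm at most
$$\frac r{4i^2}\min\{1,\|\hat x-z\|\}.$$
This is a criterion of the type used in [19, (2.22)]. The computed residual is $\hat F(s)=z-P\hat x+P^\perp\hat x$. It satisfies $\|\hat F(s)\|=\|\hat x-z\|$ and $\|\hat F(s)-F(s)\|=\|\hat x-x(s)\|$. The subproblem is strongly convex with modulus at least $r/2$, so

$$\|\hat F(s)-F(s)\|\le\frac1{2i^2}\|\hat F(s)\|,\qquad\text{and hence}\qquad\tfrac12\|\hat F(s)\|\le\|F(s)\|\le\tfrac32\|\hat F(s)\|.\tag{2.4}$$

Fix an orthonormal basis $e_1,\dots,e_n$ of $H$. Let $m_i=\lceil\log(i+1)\rceil$, and choose $\theta_i\in(0,1)$ equal, for large $i$, to a fixed positive multiple of $(\log i)^4/\sqrt i$. The *reserve sequence* is an ordinary PDA run from the starting point. It is advanced only on request.

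**Secant Decoupling Algorithm SDA.** *Start with any $s_1\in H$ and $\rho_1=\|\hat F(s_1)\|$. In cycle $i$, stop if $\rho_i=0$. Otherwise put $m=m_i$ and proceed as follows, with vectors $\xi_0,\dots,\xi_{m-1}$ in the unit ball and $\xi_m=0$.*

(a) *Set $y_0=s_i+\rho_i\xi_0$, and define a linear mapping $B$ by*
$$Be_p=\big[\hat F(y_0+\rho_ie_p)-\hat F(y_0)\big]/\rho_i,\qquad p=1,\dots,n.$$

(b) *If $B$ is invertible, compute*
$$y_l=y_{l-1}-B^{-1}\hat F(y_{l-1})+\theta_i^{\,l}\rho_i\xi_l,\qquad l=1,\dots,m,$$
*and accept $s_{i+1}=y_m$ if $\|\hat F(y_m)\|\le\rho_i/2$.*

(c) *If nothing was accepted, advance the reserve sequence by $n+m+1$ steps. Among $s_i$ and the reserve points just evaluated, let $s_{i+1}$ be one with least computed residual norm.*

*In either case, $\rho_{i+1}$ is the computed residual norm at $s_{i+1}$.*

*Random sampling* means that each of $\xi_0,\dots,\xi_{m-1}$ is drawn uniformly from the unit ball when it is needed, independently of the past. *Arbitrary sampling* allows any choices, for instance $\xi_l=0$.

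An accepted cycle costs $n+m_i+1$ decoupled steps. The estimate $(z^k,w^k)$ in (1.4) is the pair encoded by the latest $s_i$. If the algorithm stops, that pair solves (1.1) and is kept forever, with $-\log0=\infty$.

The analysis rests on the following property.

**Definition 2.1** (regular points). *Let $F:H\to H$ be Lipschitz near $\bar s$. Call $\bar s$ regular if $F$ is differentiable at $\bar s$ with invertible derivative, and there are linear mappings $A_j$, defined for all large $j$, such that $\sum_j\beta_j^2<\infty$ for*
$$\beta_j^2=\|A_{j+1}-A_j\|^2+4^j\operatorname*{avg}_{\|h\|\le2^{-j}}\|F(\bar s+h)-F(\bar s)-A_jh\|^2 .$$

The average is with respect to Lebesgue measure. Differentiability and $\beta_j\to0$ imply that $A_j\to\nabla F(\bar s)$, but no speed is asserted for this.

**Proposition 2.2** (regularity is generic). *If $F:H\to H$ is Lipschitz, then for almost every $v\in H$, all points of $F^{-1}(v)$ are regular.*

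**Proof.** We first show that the summability holds at almost every point. This is a local assertion, so after multiplying by a smooth cutoff we may suppose that $F$ has compact support. Let $\Phi(\eta)$ be its Fourier transform. Let $A_j(s)$ be the derivative at $s$ of the function whose transform is $\Phi(\eta)1_{\{\|\eta\|\le2^j\}}$.

For $\|h\|\le2^{-j}$, the function $s\mapsto F(s+h)-F(s)-A_j(s)h$ has transform
$$\big(e^{\mathrm i\langle\eta,h\rangle}-1-\mathrm i\langle\eta,h\rangle1_{\{\|\eta\|\le2^j\}}\big)\Phi(\eta).$$
The factor in parentheses has modulus at most $4^{-j}\|\eta\|^2$ when $\|\eta\|\le2^j$, and at most 2 otherwise. Furthermore,
$$\sum_{2^j\ge\|\eta\|}4^{-j}\|\eta\|^4+4\sum_{2^j<\|\eta\|}4^j\le7\|\eta\|^2 .$$
The transforms of the differences $A_{j+1}-A_j$ are pieces of the transform of $\nabla F$ on disjoint annuli. Plancherel's theorem thus gives
$$\int_H\sum_{j\ge0}\beta_j(s)^2\,ds\le8\int_H\|\nabla F(s)\|_{\rm HS}^2\,ds<\infty,$$
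with HS denoting the Hilbert–Schmidt norm. The sum is therefore finite almost everywhere.

Return to the original $F$. By Rademacher's theorem and the above, differentiability and summability fail only on a null set, and a Lipschitz mapping carries that set to a null set. By the area formula, the image of the set where $\nabla F$ exists and is singular is also null [6]. □

The next theorem uses only (2.4) and regularity. It does not require convexity.

**Theorem 2.3** (the rate at a regular root). *Let $\bar s$ be a regular root of $F$, and run SDA with evaluations satisfying (2.4). There are a ball $U$ about $\bar s$ and an index $i_*$, with $i_*=1$ if evaluations are exact, having the following property. On the event that $s_i\in U$ for some $i\ge i_*$, all cycles from then on are accepted, $s_i\to\bar s$ Q-superlinearly or finitely, and (1.4) holds for the pair encoded by $\bar s$.*

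**Proof.** Translate so that $\bar s=0$. Let $L$ be a local Lipschitz constant, and put
$$A=\nabla F(0),\qquad\kappa=2\|A^{-1}\|,\qquad K=2\kappa+2.$$
Constants denoted by $C$ are independent of the cycle and of the sampling.

*Step 1: acceptance.* Near 0 we have $\|s\|\le\kappa\|F(s)\|$. So for $s_i\in U$, with $U$ small, (2.4) gives
$$\|s_i\|\le2\kappa\rho_i,\qquad\rho_i\le2L\|s_i\|.\tag{2.5}$$
The points in (a) lie in the ball of radius $K\rho_i$ about 0. On that ball, $\|\hat F(y)-Ay\|/\|y\|$ can be made as small as desired by shrinking $U$ and, for inexact evaluations, raising $i_*$. Hence, for any given $\delta>0$, we can arrange that $B$ is invertible and
$$\|B^{-1}\|\le\kappa,\qquad\|y-B^{-1}\hat F(y)\|\le\delta\|y\|\quad\text{for }\|y\|\le K\rho_i.$$

Take $\delta\le\min\{1/2,\,1/(4KL)\}$. Since $\delta K+1\le K$, induction shows that all the $y_l$ stay in that ball, and $\|y_m\|\le\delta K\rho_i$. It follows that $\|\hat F(y_m)\|\le\rho_i/2$ and $\|y_m\|\le\|s_i\|/2$. The cycle is accepted and $s_{i+1}\in U$. In later cycles $\delta$ may be taken to tend to zero, which gives Q-superlinear convergence.

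*Step 2: one linear model serves a whole cycle.* Call cycle $i$ *local* if $i\ge i_*$, $s_i\in U$ and $\rho_i>0$. Consider a local cycle with $i$ beyond a fixed large index. Put $\gamma=1$ for random sampling and $\gamma=2/(n+2)$ for arbitrary sampling, and set
$$\vartheta=\theta_i^{\gamma},\qquad t_l=\vartheta^{\,l}\rho_i.$$
Let $j(l)$ be the largest integer with $2^{-j(l)}\ge Kt_l$. Define
$$J_i=\{j: j(0)\le j\le j(m-1)\},\qquad\sigma_i^2=\sum_{j\in J_i}\beta_j^2 .$$
These are determined at the start of the cycle, and
$$|J_i|\le2+m\log_2(1/\vartheta)\le C(\log i)^2.$$

Write $\bar A=A_{j(0)}$ and $E(y)=F(y)-\bar Ay$. By the Cauchy–Schwarz inequality, $\|A_j-\bar A\|^2\le|J_i|\sigma_i^2$ for $j\in J_i$. Combining this with the definition of $\beta_{j(l)}$ yields
$$\operatorname*{avg}_{\|y\|\le Kt_l}\|E(y)\|^2\le C(\log i)^2\sigma_i^2\,t_l^2,\qquad0\le l<m.\tag{2.6}$$

*Step 3: cycles without bad points.* Assign the scale $t_0$ to the $n+1$ points in (a), and the scale $t_l$ to $y_l$ for $1\le l<m$. Put $c=1/[\kappa(4\sqrt nK+2)]$. Call a point $y$ of scale $t$ *bad* if
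$$\|y\|\le Kt\qquad\text{and}\qquad\|E(y)\|>c\vartheta t.$$
If $\|y\|\le Kt$ and $y$ is not bad, then (2.4) and $i^{-2}=o(\vartheta)$ give $\|\hat F(y)-\bar Ay\|\le2c\vartheta t$.

Suppose that no point in (a) is bad. Then $\|B-\bar A\|\le4\sqrt n\,c\vartheta$. If also $\|y_l\|\le Kt_l$ and $y_l$ is not bad, then
$$\|y_l-B^{-1}\hat F(y_l)\|\le\kappa\big(\|B-\bar A\|Kt_l+2c\vartheta t_l\big)\le t_{l+1}.\tag{2.7}$$
The displacement added in (b) has norm at most $t_{l+1}$, so $\|y_{l+1}\|\le2t_{l+1}\le Kt_{l+1}$. By induction, a cycle without bad points has $\|y_m\|\le t_m$, and therefore
$$\rho_{i+1}\le2L\,\theta_i^{\gamma m_i}\rho_i.\tag{2.8}$$

*Step 4: bad points are rare.* Let $X_i=1$ if cycle $i$ is local and contains a bad point, and $X_i=0$ otherwise. Put $\sigma_i=0$ for cycles that are not local.

Under random sampling, each point in (a) is uniformly distributed on a ball of radius $t_0$ inside the ball of radius $Kt_0$ about 0. By (2.7), the same holds for $y_l$ with $t_l$ in place of $t_0$, conditionally on the past, as long as no earlier point of the cycle was bad. Apply Markov's inequality and (2.6) to each of these $n+m_i$ points. This gives
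$$\mathbb E[X_i\mid\text{past cycles}]\le C\,\frac{(\log i)^3\sigma_i^2}{\theta_i^2}\le C\,\frac{i\,\sigma_i^2}{(\log i)^5}.\tag{2.9}$$

Under arbitrary sampling, note that $E$ has a Lipschitz constant independent of $i$, since the $A_j$ are bounded. A bad point of scale $t$ therefore forces $\|E\|\ge c\vartheta t/2$ on a fraction at least $\vartheta^n/C$ of the ball of radius $Kt$. By (2.6), this requires
$$\theta_i^2=\vartheta^{n+2}\le C(\log i)^2\sigma_i^2.$$
In this case the bound in (2.9) holds for $X_i$ itself.

Since $\rho_{i+1}\le\rho_i/2$ in local cycles, the left endpoints of the intervals $J_i$ strictly increase. Among the local cycles with $2^\nu\le i<2^{\nu+1}$, each $j$ thus belongs to at most $C\nu^2$ of these intervals. Consequently, for every outcome,
$$\sum_{2^\nu\le i<2^{\nu+1}}\frac{\sigma_i^2}{(\log i)^5}\le\frac C{\nu^3}\sum_j\beta_j^2 .$$
Together with (2.9), this shows that $\sum_iX_i/i<\infty$, almost surely under random sampling and always under arbitrary sampling. By Kronecker's lemma, $\sum_{i\le I}X_i=o(I)$.

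*Step 5: counting.* Suppose that the event in the theorem occurs and the algorithm does not stop. The $\rho_i$ never increase, and (2.8) holds in all but $o(I)$ of the first $I$ cycles. Hence
$$-\log\rho_{I+1}\ge\big(\gamma/2-o(1)\big)\,I(\log I)^2 .$$
Only finitely many cycles invoke (c). So when exactly $I$ cycles are complete, the number of decoupled steps taken is $k=(1+o(1))I\log I$, and $k\log k=(1+o(1))I(\log I)^2$. Now (2.5) gives (1.4). □

**Theorem 2.4** (global convergence and the generic rate in the convex case). *Let $\varphi$ be any closed proper convex function on $H$, and let $r>0$.*

(a) *If (P) has a solution pair, then SDA has $\rho_i\to0$, or stops at a solution pair, from every starting point and under any sampling.*

(b) *For almost every $(\zeta,\omega)\in S^\perp\times S$ such that $(\mathrm P_{\zeta,\omega})$ has a solution pair, that pair is unique, and SDA converges to it from every starting point at the rate (1.4).*

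**Proof.** (a) The $\rho_i$ are nonincreasing, so infinitely many acceptances force $\rho_i\to0$. Otherwise the reserve sequence is continued indefinitely. Its tolerances are summable, because $\sum_i(n+m_i+1)/i^2<\infty$. It converges by [19, Theorem 2.3]. Its computed residuals are the differences of its successive points, so they tend to zero. By rule (c), so does $\rho_i$.

(b) By (2.3) and Proposition 2.2, for almost every $(\zeta,\omega)$ all roots of $F_v$ are regular. Let $\bar s$ be one. Choose $\delta,\kappa>0$ such that $\|s-\bar s\|\le\kappa\|F_v(s)\|$ whenever $\|s-\bar s\|\le\delta$. If $s=\bar s+te$ with $\|e\|=1$ and $t>\delta$, put $s'=\bar s+\delta e$. Two applications of (2.2) give
$$\|F_v(s)\|\ge\langle F_v(s),e\rangle\ge\langle F_v(s'),e\rangle\ge\|F_v(s')\|^2/\delta\ge\delta/\kappa^2 .$$
Thus the root is unique, and $\rho_i\to0$ implies $s_i\to\bar s$. Theorem 2.3 applies. □

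When the solution pairs of (P) form a nonempty bounded set, every small perturbation has a solution pair. Theorem 2.4 then covers the whole setting of the generic linear convergence result [19, Theorem 3.2].

The random displacements do not prevent faster convergence on easier problems, because the last step of each cycle has none. For instance, suppose $\varphi$ is piecewise linear-quadratic. Then $F$ is piecewise affine, and for almost every $v$ it is affine near each point of $F^{-1}(v)$. With exact evaluations, a late enough cycle has $B=\nabla F_v(\bar s)$ and lands on the solution.

## 3 Why no decoupled method can be faster

The exponent $1/2$ is already optimal for two scalar blocks. Take
$$H=\mathbb R^2,\qquad S=\{x: x_1=x_2\},\qquad\varphi(x)=f_1(x_1)+f_2(x_2),\tag{3.1}$$
where $f_1$ and $f_2$ are strictly convex, continuously differentiable and of superlinear growth. Write $G_b=f_b'$ for $b=1,2$, and write $\zeta=(d/2,-d/2)$ and $\omega=(e/2,e/2)$. The solution of $(\mathrm P_{\zeta,\omega})$ is $\bar z=(t_1,t_2)-\zeta$, where
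$$t_1-t_2=d,\qquad G_1(t_1)+G_2(t_2)=e.\tag{3.2}$$

We allow competing methods considerably more than SDA uses.

**Definition 3.1** (decoupled methods). *A decoupled method works in rounds. In each round it submits at most $q$ requests, where $q$ is any fixed number. A request consists of a block $b$ and a closed proper convex function $h$ on $\mathbb R$. The reply is the exact minimizer $x$ of $f_b+h$, together with $f_b(x)$, $f_b'(x)$, and $f_b''(x)$ if it exists. After round $k$ the method announces an estimate $z^k$. Requests and estimates may be any Borel functions of $(d,e)$, the replies already received, and a random seed.*

This includes progressive decoupling with arbitrary varying separable proximal terms. It also includes Bregman terms, trust regions, cutting-plane models and Newton steps, since taking $h$ to be the indicator of a point gives an ordinary evaluation. Exact SDA is such a method, with one decoupled step per round.

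**Theorem 3.2** (optimality of the exponent). *There is a probability distribution on objectives of the form (3.1) with the following property. For every decoupled method, almost every $\varphi$ from this distribution, and almost every $(\zeta,\omega)\in S^\perp\times S$,*
$$\limsup_{k\to\infty}\frac{-\log\|z^k-\bar z\|}{k\log k}\le\frac12\tag{3.3}$$
*with probability one over the seed.*

We construct the distribution and prove two lemmas before the theorem itself. Let
$$a_j=\frac1{\sqrt{j+8}\,\log(j+8)},\qquad j\ge0.$$
Then $a_j\le1/4$, $\ a_j/2\le a_{j+1}\le a_j$, and $\sum_ja_j^2<\infty$.

Attach independent variables $\alpha_I$, uniform on $[-1,1]$, to the closed dyadic intervals $I\subset\mathbb R$ of lengths $2^{-j}$, $j\ge0$. We call $j$ the *level* of $I$. Give every interval of level 0 mass one. Divide the mass of an interval $I$ of level $j$ between its left and right halves in the proportions $(1+a_j\alpha_I)/2$ and $(1-a_j\alpha_I)/2$.

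Let $\mu_j(t)$ be $2^j$ times the mass of the level-$j$ interval containing $t$. For any values of the $\alpha_I$, the functions $\mu_j$ form a martingale on each interval of level 0, and on such an interval
$$\int\mu_j=1,\qquad\int\mu_j^2\le\prod_l(1+a_l^2)<\infty,\qquad\int\mu_j^{-1}\le\prod_l(1-a_l^2)^{-1}<\infty.\tag{3.4}$$
They therefore converge locally in $L^2$ to a density $\mu$. The function $G(t)=\int_0^t\mu$ is locally absolutely continuous and strictly increasing, and it fixes the integers. Take two independent copies $G_1,G_2$, and set $f_b(t)=\int_0^tG_b$.

For $I=[c,c+2^{-j}]$, define the *profile* of $G$ and its mean by
$$G_I(\tau)=\frac{G(c+2^{-j}\tau)-G(c)}{G(c+2^{-j})-G(c)}\quad(0\le\tau\le1),\qquad\bar G_I=\int_0^1G_I(\tau)\,d\tau .$$
These depend only on the $\alpha_J$ with $J\subset I$.

**Lemma 3.3** (uncertainty inside an interval). *For $I$ of level $j$,*
$$|G_I(\tau)-\tau|\le\tfrac43a_j,\qquad|\bar G_I-\tfrac12|\le\tfrac43a_j .$$
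*For $\lambda>0$ and fixed $\tau\in[\lambda,1-\lambda]$, the pair $(G_I(\tau),\bar G_I)$ has a density bounded by $64/(\lambda a_j)^2$.*

**Proof.** A dyadic subinterval of relative length $2^{-l}$ has relative mass between $4^{-l}$ and $(5/8)^l$. The piecewise linear interpolants of $G_I$ at relative levels $l$ and $l+1$ therefore differ by at most $(a_j/2)(5/8)^l$. Summing over $l$ proves the first bound, and the second follows by integration.

Let $I'$ and $I''$ be the left and right halves of $I$, and put $p=(1+a_j\alpha_I)/2$. By symmetry we may assume $\tau\le1/2$. Then
$$G_I(\tau)=p\,G_{I'}(2\tau),\qquad\bar G_I=\tfrac12\big[p\,\bar G_{I'}+p+(1-p)\bar G_{I''}\big].$$
The lower bound on masses gives $G_{I'}(2\tau)\ge\tau^2$. So $G_I(\tau)$ is affine in $\alpha_I$ with slope at least $a_j\lambda^2/2$, and it does not involve $\alpha_{I''}$.

All profile means lie in $[1/6,5/6]$. The formula for the mean, applied to $I''$, shows that $\bar G_{I''}$ is affine in $\alpha_{I''}$ with slope at least $a_{j+1}/12$. Hence, for fixed $\alpha_I$, the mean $\bar G_I$ is affine in $\alpha_{I''}$ with slope at least $a_j/128$.

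Condition on all coefficients except $\alpha_I$ and $\alpha_{I''}$, whose joint density is $1/4$. This triangular change of variables gives the stated bound. □

It is convenient to choose the solution first. Fix two intervals of level 0. Draw $t_1$ and $t_2$ uniformly from them, independently of each other, of the coefficients and of the seed. Then *define* $(d,e)$ by (3.2). Let $I_j^b$ be the level-$j$ interval containing $t_b$, which is almost surely unique.

Let $\mathcal H_j$ be the $\sigma$-field generated by the seed, the intervals $I_j^1$ and $I_j^2$, and, for each $b$, the coefficients of $G_b$ attached to intervals not contained in $I_j^b$. Let $\mathcal F_j$ be generated by $\mathcal H_j$, the pair $(d,e)$, and the means of the two profiles on $I_j^1$ and $I_j^2$. Then $\mathcal F_j$ determines $f_b$ everywhere outside $I_j^b$.

**Lemma 3.4** (a request cannot be aimed accurately). *Let $h$ be an $\mathcal F_j$-measurable closed proper convex function, let $b\in\{1,2\}$, and let $x$ minimize $f_b+h$. For every integer $M\ge1$,*
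$$\mathbb P\big\{|x-t_b|\le2^{-j-M}\big\}\le C\,(\eta/a_j)^{1/5},\qquad\text{where }\ \eta=\Big(\frac{1+a_j}2\Big)^M$$
*and $C$ is an absolute constant.*

**Proof.** Take $b=1$, and write $a=a_j$ and $\lambda=(\eta/a)^{1/5}$. We may assume $\lambda<1/2$. Then $2^{-M}\le\eta\le\lambda$.

For each block, let $\tau_b$ be the relative position of $t_b$ in $I_j^b$, let $y_b$ be the value of the profile at $\tau_b$, and let $u_b$ be the mean of the profile. Given $\mathcal H_j$, the two triples $(\tau_b,y_b,u_b)$ are independent, and each $\tau_b$ is uniform and independent of its profile.

Discard the event, of probability at most $4\lambda$, that some $\tau_b$ lies outside $[\lambda,1-\lambda]$. On what remains, Lemma 3.3 bounds the conditional density of the six variables by $C/(\lambda a)^4$.

Let $\chi$ be the mass of $I_j^1$ under $G_1$ divided by the mass of $I_j^2$ under $G_2$. It is $\mathcal H_j$-measurable, and $\mathbb E\chi\le C$ by (3.4) and independence. Replace $(\tau_2,y_2)$ by
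$$d'=\tau_1-\tau_2,\qquad e'=y_2+\chi y_1 .$$
This change of variables preserves volume. Given $\mathcal H_j$, knowing $(d',e')$ is equivalent to knowing $(d,e)$. Thus $h$ is a function of $(d',e',u_1,u_2)$, and these four variables range over a set of volume at most $C(1+\chi)a^2$.

Fix their values. The point $(x,G_1(x))$ lies on the graph of $-\partial h$. In the coordinates of the profile on $I_j^1$, that graph is a fixed nonincreasing curve $\Gamma$.

Suppose that $|x-t_1|\le2^{-j-M}$. Then $x\in I_j^1$, and the segment from $x$ to $t_1$ is covered by two subintervals of level $j+M$, each of relative mass at most $\eta$. So $(\tau_1,y_1)$ is within $2\eta$ of $\Gamma$ in the maximum norm.

Two points with this property on a line $y_1-\tau_1=\text{constant}$ have first coordinates differing by at most $4\eta$. Otherwise $\Gamma$ would contain two points strictly ordered in both coordinates. Since $|y_1-\tau_1|\le2a$, the possible pairs $(\tau_1,y_1)$ form a set of area at most $16a\eta$.

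Integration now bounds the probability in the lemma by
$$4\lambda+C\,\mathbb E(1+\chi)\,\frac{a^2\cdot a\eta}{\lambda^4a^4}\ \le\ C\lambda.\qquad\square$$

**Proof of Theorem 3.2.** Let $R_j$ be the first round in which some reply for a block $b$ lies in $I_j^b$, with $R_j=\infty$ if there is none. The $R_j$ are nondecreasing in $j$.

A reply falls outside $I_j^b$ exactly when $-G_b(x)\in\partial h(x)$ has a solution outside that interval. For an $\mathcal F_j$-measurable request, this event is in $\mathcal F_j$, and on it the reply is determined by $\mathcal F_j$. By induction over the rounds, the following are therefore $\mathcal F_j$-measurable: the number $R_j$, all requests through round $R_j$, and all estimates before round $R_j$.

Fix $\delta>0$, and put $M_j=\lceil(\tfrac12+\delta)\log_2j\rceil$ for $j\ge2$. Say that level $j$ is *overshot* if $R_{j+M_j}=R_j<\infty$. In that case a reply in round $R_j$ lies within $2^{-j-M_j}$ of the corresponding $t_b$. Since $(1+a_j)^{M_j}\to1$, Lemma 3.4 applied to the requests of that round gives
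$$\mathbb P\{j\text{ is overshot}\}\le Cq\,(j^{-\delta}\log j)^{1/5}.$$
These probabilities divided by $j$ are summable. By Kronecker's lemma, almost surely only $o(N)$ of the levels $j\le N$ are overshot.

Among the levels $j\le N$ sharing one finite value of $R_j$, at most $M_N$ are not overshot. Indeed, if $j$ is the least of those, they all lie in $[j,j+M_j)$. It follows that, almost surely,
$$R_N\ge(1-o(1))\,N/M_N.\tag{3.5}$$

Take $N_k=\lceil(\tfrac12+2\delta)k\log_2k\rceil$. By (3.5), almost surely $R_{N_k}>k$ for all large $k$. On the event $R_{N_k}>k$, the estimate $z^k$ is $\mathcal F_{N_k}$-measurable. Apply Lemma 3.4 with $j=N_k$, $M=k$, and $h$ equal on that event to the indicator of the point $z^k_1+d/2$. This gives
$$\mathbb P\big\{R_{N_k}>k,\ \|z^k-\bar z\|\le2^{-N_k-k}\big\}\le C\big((5/8)^k/a_{N_k}\big)^{1/5}.$$
The right side is summable in $k$. So, almost surely, $\|z^k-\bar z\|>2^{-N_k-k}$ for all large $k$. Letting $\delta\to0$ along a sequence proves (3.3) almost surely in this model.

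There are countably many choices of the two level-0 intervals. By Fubini's theorem, for almost every $(G_1,G_2)$, inequality (3.3) holds for almost every $(t_1,t_2)\in\mathbb R^2$ and almost every seed.

It remains to pass from $(t_1,t_2)$ to $(d,e)$. The correspondence (3.2) is a homeomorphism of $\mathbb R^2$. For fixed $d$, the function $t\mapsto G_1(t)+G_2(t-d)$ is locally absolutely continuous, so it carries null sets to null sets. By Fubini's theorem again, the exceptional pairs $(d,e)$ form a null set. □

Theorems 2.4 and 3.2 together show that, for almost every $\varphi$ in this family and almost every perturbation, the quotient in (1.4) for exact SDA with random sampling tends almost surely to exactly $1/2$.

These objectives also lie outside the scope of the earlier superlinear theories. Since $\sum_ja_j=\infty$, repeatedly following the heavier half of a dyadic interval almost surely drives $\mu_j$ to infinity, while following the lighter half drives it to zero. The derivative of the proximal mapping of $f_b$ thus takes values arbitrarily near both 0 and 1 in every interval. By (2.1), $F$ is nowhere strictly differentiable and nowhere semismooth.

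## 4 Carrying the rate over to nonconvex optimization

Now let $\partial\varphi$ denote the subgradient mapping of variational analysis [13], and call the solutions of (1.1) *stationary pairs*. The nonconvex result in [19] needs strong variational sufficiency, an elicitation parameter and a nearby starting point. Convergence under semimonotonicity is treated in [7]. Global convergence of related splittings has recently been proved with vanishing stepsizes [1], and with a fixed penalty under subtransversality [11]. Our aim here is to obtain the rate (1.4).

Suppose that $\varphi+\frac\mu2\|\cdot\|^2$ is convex for a constant $\mu>0$, and take $r\ge2\mu$. The subproblem in (1.2) is then strongly convex with modulus at least $r/2$. So $F$ is Lipschitz, its roots encode the stationary pairs, and (2.3) and (2.4) remain valid.

Only the reserve sequence needs to be changed. We use the classical quadratic penalty method [12], executed by decoupled steps. Starting with $z=Ps_1$ and $c=r$, one reserve step is
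$$x=\operatorname*{argmin}_y\Big\{\varphi(y)+\tfrac c2\|y-z\|^2\Big\},\qquad g=c(z-x),\qquad z^+=Px,\tag{4.1}$$
with exact minimization. Afterwards $c$ is doubled if $\|Pg\|\le1/c$.

The point offered to rule (c) of SDA is $u=x+g/r$. Since $g\in\partial\varphi(x)$, we have $x(u)=x$. Its residual $F(u)=Pg/r+P^\perp x$ is therefore known without further minimization.

**Theorem 4.1** (the global generic rate under weak convexity). *Let $\varphi$ be closed and proper with bounded domain, let $\varphi+\frac\mu2\|\cdot\|^2$ be convex, and let $r\ge2\mu>0$. For almost every $(\zeta,\omega)\in S^\perp\times S$ such that $(\mathrm P_{\zeta,\omega})$ is feasible, SDA with the reserve steps (4.1) converges from every starting point to a stationary pair, at the rate (1.4).*

**Proof.** The feasible shifts $\zeta$ form the convex set $P^\perp(\operatorname{dom}\varphi)$, whose boundary in $S^\perp$ is null. Rename the perturbed objective $\varphi$. By this observation and Proposition 2.2, we may assume that 0 is interior to $P^\perp(\operatorname{dom}\varphi)$ in $S^\perp$, and that all roots of $F$ are regular.

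The function $\varphi$ is bounded below and has bounded domain. Weak convexity therefore provides, for each $y\in\operatorname{dom}\varphi$, a constant $C_y$ such that
$$\langle g,y-x\rangle\le C_y\qquad\text{whenever }g\in\partial\varphi(x).\tag{4.2}$$

We first show that $\rho_i\to0$. As in Theorem 2.4, it suffices to consider the case where the reserve sequence is continued indefinitely. Let $V_c(z)$ be the minimum value in (4.1). Using $x$ as a competitor at $z^+$ gives
$$V_c(z^+)\le V_c(z)-\tfrac c2\|z^+-z\|^2=V_c(z)-\|Pg\|^2/(2c).$$
Since $V_c\ge\inf\varphi$, each value of $c$ is doubled after finitely many steps. For a fixed $y\in S\cap\operatorname{dom}\varphi$, inequality (4.2) reads
$$c\|P^\perp x\|^2+\langle Pg,y-x\rangle\le C_y.$$
Along the steps at which $c$ doubles, both $Pg$ and $P^\perp x$ therefore tend to zero. So $F(u)\to0$ along those steps, and $\rho_i\to0$.

Next, every sequence along which $F$ tends to zero is bounded. To see this, choose $\delta>0$ and finitely many points $y\in\operatorname{dom}\varphi$ whose projections on $S^\perp$ are $\pm\delta$ times the vectors of an orthonormal basis of $S^\perp$. Applying (4.2) to these points gives
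$$\big(\delta/\sqrt n-\|P^\perp x\|\big)\|P^\perp g\|\le C(1+\|Pg\|).$$
By (2.1), a small residual makes $Pg$ and $P^\perp x$ small. It therefore bounds $g$, and with it $s=x+g/r$.

Hence the sequence $s_i$ has a cluster point, which is a root of $F$ and so is regular. The roots form a compact set of isolated points, so there are finitely many. Applying Theorem 2.3 to each of them completes the proof. □

Nonconvex constraints are admitted in the following local version. The notions of prox-boundedness and prox-regularity are those of [13].

**Theorem 4.2** (the local generic rate under prox-regularity). *Let $\varphi$ be closed, proper and prox-bounded. For almost every $(\zeta,\omega)\in S^\perp\times S$, the following holds at each stationary pair $(\bar z,\bar w)$ such that $\varphi_{\zeta,\omega}$ is prox-regular at $\bar z$ for $\bar w$. For every sufficiently large integer $r$, SDA with exact global minimization in (1.2), started close enough to $\bar z+\bar w/r$, never invokes the reserve sequence and converges to $(\bar z,\bar w)$ at the rate (1.4).*

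**Proof.** For each positive integer $r$, let $O_r$ be the open set of points near which the mapping $x(\cdot)$ for $\varphi$ is single-valued and Lipschitz. Cover $O_r$ by countably many open balls on which $F$ is Lipschitz, and extend each restriction of $F$ to a Lipschitz mapping on $H$. Proposition 2.2 shows that, for almost every $v$, all points of $O_r\cap F^{-1}(v)$ are regular. Exclude the corresponding null sets of $(\zeta,\omega)$ for all integers $r$.

Now apply [13, 13.37] to $\varphi_{\zeta,\omega}-\langle\bar w,\cdot\rangle$. It shows that, for all large $r$, the minimizer in the perturbed subproblem is a single-valued Lipschitz function of $s$ near $\bar s=\bar z+\bar w/r$, with value $\bar z$ at $\bar s$. By (2.3), $\bar s+v\in O_r\cap F^{-1}(v)$. So $\bar s$ is a regular root of $F_v$, and Theorem 2.3 applies with $i_*=1$. □

Neither theorem requires variational sufficiency or an elicitation parameter, and neither puts a projection inside a minimization. On the other hand, the limit is only guaranteed to be stationary, and $r$ must be large enough for the nonconvexity present.

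Throughout the paper, the rates are asymptotic and count decoupled steps. The $o(1)$ terms depend on the problem and its dimension, and each cycle also factors an $n\times n$ matrix. Whether a deterministic method attains the exponent $1/2$ in every dimension remains open.

## References

[1] Atenas, F., Solodov, M., "Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity," arXiv:2611.35197 (2026).

[2] Bolte, J., Daniilidis, A., Lewis, A., "Tame functions are semismooth," *Mathematical Programming* **117** (2009), 5–19.

[3] Brent, R.P., "Some efficient algorithms for solving systems of nonlinear equations," *SIAM J. Numerical Analysis* **10** (1973), 327–344.

[4] Buscaglia, E.L., Lotito, P.A., Parente, L.A., "An asymmetric inexact progressive decoupling algorithm for linkage monotone inclusions with applications to stochastic variational inequalities," arXiv:2611.41470 (2026).

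[5] Dorronsoro, J.R., "A characterization of potential spaces," *Proc. Amer. Math. Soc.* **95** (1985), 21–31.

[6] Evans, L.C., Gariepy, R.F., *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[7] Evens, B., Latafat, P., Patrinos, P., "Spingarn's method and progressive decoupling beyond elicitable monotonicity," arXiv:2504.00836 (2025).

[8] Graf, S., Novak, E., Papageorgiou, A., "Bisection is not optimal on the average," *Numerische Mathematik* **55** (1989), 481–491.

[9] Griewank, A., "The global convergence of partitioned BFGS on problems with convex decompositions and Lipschitzian gradients," *Mathematical Programming* **50** (1991), 141–175.

[10] Kraft, C.H., "A class of distribution function processes which have derivatives," *J. Applied Probability* **1** (1964), 385–388.

[11] Lin, H., Yang, J., Chen, S., Ma, S., "Fixed-parameter ADMM for nonconvex nonsmooth optimization," arXiv:2612.33172 (2026).

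[12] Nocedal, J., Wright, S.J., *Numerical Optimization*, second edition, Springer, 2006.

[13] Rockafellar, R.T., Wets, R.J-B, *Variational Analysis*, Springer, 1998.

[14] Novak, E., Ritter, K., Woźniakowski, H., "Average-case optimality of a hybrid secant-bisection method," *Mathematics of Computation* **64** (1995), 1517–1539.

[15] Qi, L., Sun, J., "A nonsmooth version of Newton's method," *Mathematical Programming* **58** (1993), 353–367.

[16] Rockafellar, R.T., "Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity," *Set-Valued and Variational Analysis* **27** (2019), 863–893.

[17] Rockafellar, R.T., "Generic linear convergence through metric subregularity in a variable-metric extension of the proximal point algorithm," *Computational Optimization and Applications* **86** (2023), 1327–1346.

[18] Rockafellar, R.T., "Generalizations of the proximal method of multipliers in convex optimization," *Computational Optimization and Applications* **87** (2024), 219–247.

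[19] Rockafellar, R.T., "Advances in progressive decoupling methodology for problem decomposition in optimization," manuscript, version of 21 July 2025.

[20] Rodomanov, A., Nesterov, Y., "Rates of superlinear convergence for classical quasi-Newton methods," *Mathematical Programming* **194** (2022), 159–190.

[21] Shamanskii, V.E., "A modification of Newton's method," *Ukrainian Mathematical Journal* **19** (1967), 118–122.

[22] Spingarn, J., "Partial inverse of a monotone operator," *Applied Mathematics and Optimization* **10** (1983), 247–265.

[23] Stein, E.M., Zygmund, A., "On the differentiability of functions," *Studia Mathematica* **23** (1964), 247–283.

[24] Themelis, A., Patrinos, P., "SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators," *IEEE Trans. Automatic Control* **64** (2019), 4875–4890.

[25] Themelis, A., Stella, L., Patrinos, P., "Douglas–Rachford splitting and ADMM for nonconvex optimization: accelerated and Newton-type linesearch algorithms," *Computational Optimization and Applications* **82** (2022), 395–440.
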